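# Elementary Proofs of the Exponential Inequality for Generalized Empirical DF's and of the Strong Law for Generalized L-Statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $H_n$ be the empirical df of the values of a kernel of degree $m$ on an i.i.d. sample. Helmers, Janssen and Serfling (1988) proved a convergence theorem for generalized L-functionals, under continuity and conjugate integrability conditions, and deduced strong laws for statistics $T_n(H_n)$. We give short, self-contained proofs under the same or weaker hypotheses. Both parts of their theorem follow from one pointwise truncation inequality. We use neither the weak convergence theory of $L_p$ spaces, nor the theorems of Vitali and Luzin, nor the strong law for U-statistics. We also prove their exponential inequality for $H_n$ from first principles, with the constant $2e$ in place of an unbounded factor. Their extension to Borel transformations is obtained after a necessary correction in the trimmed case.

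## 1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with df $F$, fix a measurable kernel $h:\mathbb R^m\to\mathbb R$, and write $H_F$ for the df of $h(X_1,\ldots,X_m)$. Its natural estimator is

$$H_n(y)=n_{(m)}^{-1}\sum \mathbf 1\{h(X_{i_1},\ldots,X_{i_m})\le y\},\qquad n\ge m,$$

the average over the $n_{(m)}=n!/(n-m)!$ ordered choices of distinct indices not exceeding $n$. L-functionals of $H_n$ were introduced by Serfling (1984) and generalized by Janssen et al. (1984). Their strong law is due to Helmers, Janssen and Serfling (1988), cited below as HJS, who built on Wellner (1977) and van Zwet (1980).

The main theorem of HJS, their Theorem 3.1, is deterministic and has two parts. The first rests on a two-case lemma of Vitali type, stated without proof. The second rests on four results on weak convergence from Dunford and Schwartz (1958). The passage to $H_n$ takes three more lemmas, the strong law of Hoeffding (1961) and, for Borel transformations, Luzin's theorem.

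We keep their separation of the analytic and stochastic components, and like them we treat the inner functional before the outer one. The simplification is that the limiting integrand and all late terms of the sequence can be replaced by *one step function*, with an error that is small for all the weight functions at once. Both parts of the theorem are then immediate. The replacement is justified by a single inequality, (4.1), for all exponents.

Gilat and Helmers (1997) extended the strong law to dependent data. The shortest related argument known to us is that of Baklanov (2006). It treats ordinary order statistics, with centering constants depending on $n$, and uses the ergodic theorem and approximation by continuous functions. Our Theorem 2.2 is the analogue of his Lemma 3 and borrows his density argument. We approximate by indicators of half-lines, for which the required estimate is an identity.

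Section 2 contains the probabilistic tools, Sect. 3 the main theorem and the strong laws, and Sect. 4 the proof of the main theorem, which does not depend on Sect. 2. The weighted Glivenko-Cantelli and submartingale theorems of HJS are not needed and are not treated.

We use two standard properties of $G^{-1}(t)=\inf\{x:G(x)\ge t\}$, $0<t<1$. The first is

$$G^{-1}(t)\le y\iff t\le G(y),\qquad\text{whence}\qquad \int_0^1 f\circ G^{-1}\,dt=\int f\,dG\quad(f\ge0).\tag{1.1}$$

The second is that $G_n\Rightarrow G$ implies

$$G_n^{-1}(t)\to G^{-1}(t)\quad\text{at every continuity point }t\text{ of }G^{-1}.\tag{1.2}$$

Indeed, take continuity points $x<G^{-1}(t)<y$ of $G$. Then $G(x)<t<G(y)$, and so $x<G_n^{-1}(t)\le y$ for large $n$. By monotonicity, (1.2) holds for all but countably many $t$, and the $G_n^{-1}$ are uniformly bounded on each compact subinterval of $(0,1)$.

Norms of functions on $(0,1)$ refer to Lebesgue measure, $\|H_n-H_F\|_\infty$ is the supremum over $\mathbb R$, and $x_+=\max(x,0)$.

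## 2. Glivenko-Cantelli Properties

We begin with the inequality of Dvoretzky et al. (1956), in the sharp form due to Massart (1990) and Reeve (2024). The factor $(1+c/t)^j(1+c)^{-k}$ below, and the use of a saddle point, are Reeve's. Here a comparison of volumes replaces his martingale, and a convexity argument replaces his implicit function lemma. Le Boudec (2026) has also simplified Reeve's proof. We have not compared the details and claim no priority for this lemma.

**Lemma 2.1.** *The empirical df $\Gamma_k$ of $k$ independent uniform r.v.'s on $(0,1)$ satisfies*

$$P\Big\{\sup_{0\le t\le1}(\Gamma_k(t)-t)>d\Big\}\le e^{-2kd^2},\qquad d>0.\tag{2.1}$$

*Proof.* We may assume $d<1$. Fix $c>0$ and put $t_j=j/k-d$. For $x\in[-c,1]^k$ let $N_j(x)$ count the coordinates not exceeding $t_j$. For the indices $j\le k$ with $t_j>0$, define the disjoint sets

$$E_j=\{x\in[-c,1]^k:\ N_j(x)=j,\ \ N_l(x)<l\text{ for }j<l\le k\}.$$

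These cover the event in (2.1). For if $\Gamma_k(t)>t+d$, then $j=k\Gamma_k(t)$ satisfies $t_j>0$ and $N_j\ge j$. The largest such $j$ has $N_j=j$, because $N_j\le N_{j+1}\le j$ when $j<k$.

Moving the $j$ coordinates that lie in $[-c,t_j]$ within that interval does not affect membership of $E_j$. Hence

$$\operatorname{vol}E_j=(1+c/t_j)^j\operatorname{vol}(E_j\cap[0,1]^k).$$

The left sides sum to at most $(1+c)^k$, and $j=k(t_j+d)$. So the probability in (2.1) is at most $\exp\{-k\inf_{t>0}\Phi(t,c)\}$, where

$$\Phi(t,c)=(t+d)\log(1+c/t)-\log(1+c).$$

It remains to choose $c$. For $0<t<1-d$, the derivative $\partial_c\Phi$ vanishes at $c(t)=d/(1-t-d)$, and

$$\psi(t):=\Phi(t,c(t))=(t+d)\log\frac{t+d}{t}+(1-t-d)\log\frac{1-t-d}{1-t}=\int_0^d\frac{(d-u)\,du}{(t+u)(1-t-u)}\ge2d^2 .$$

By the chain rule,

$$\psi'(t)=(\partial_t\Phi)(t,c(t))=\log\Big(1+\frac{c(t)}t\Big)-\frac d{t(1-t)}.$$

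This tends to $-\infty$ at $0$ and to $+\infty$ at $1-d$, so it has a zero $\tau$. Take $c=c(\tau)$. In the variable $z=1/(t+d)$, the function

$$(t+d)\log(1+c/t)=\int_0^c\frac{du}{1+z(u-d)}$$

is convex. The stationary point $\tau$ therefore minimizes $\Phi(\cdot,c)$, and the minimum is $\psi(\tau)\ge2d^2$. $\square$

To pass to $H_n$ we use, as HJS do, the averaging device of Hoeffding (1963). We apply it to a function $(x-a)_+$, which makes moment-generating functions unnecessary. This way of transferring tail bounds goes back to Kemperman; see Shorack and Wellner (1986, Chap. 25) and Panchenko (2003, Lemma 1).

**Theorem 2.1.** *For all $F$ and $h$, with $k=[n/m]$ the integer part of $n/m$,*

$$P\{\|H_n-H_F\|_\infty>d\}\le 2e\cdot e^{-2kd^2},\qquad d>0,\ n\ge m.\tag{2.2}$$

*Proof.* For a permutation $\pi$ of the sample, let $H^\pi$ be the empirical df of the values of $h$ on the first $k$ consecutive blocks of length $m$. Then $H_n$ is the average of the $H^\pi$, and by (1.1) each $H^\pi$ is distributed as $\Gamma_k\circ H_F$. Put

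$$Z=2k\|H_n-H_F\|_\infty^2,\qquad Z_\pi=2k\|H^\pi-H_F\|_\infty^2 .$$

Lemma 2.1 and its reflection under $t\mapsto1-t$ give $P\{Z_\pi>u\}\le2e^{-u}$, trivially so for $u\le0$. By convexity, $(Z-a)_+$ is at most the average of the $(Z_\pi-a)_+$. Thus

$$P\{Z>z\}\le E(Z-z+1)_+\le\int_{z-1}^\infty2e^{-u}\,du=2e^{1-z}.$$

Take $z=2kd^2$. $\square$

With $x=k^{1/2}d$, Theorem 2.1 of HJS asserts the bound $(1+4C_1x)e^{-2x^2}$ for some universal $C_1$. This follows with $C_1=2$. For $x\ge1$ we have $2e\le1+8x$, and for $x\le1$ the bound is trivial because $e^{2x^2}\le1+(e^2-1)x$. The Borel-Cantelli lemma and (2.2) also give

**Corollary 2.1.** *Almost surely, $\limsup_n(n/\log n)^{1/2}\|H_n-H_F\|_\infty\le(m/2)^{1/2}$. In particular $H_n\Rightarrow H_F$.*

Next comes Doob's inequality for U-statistics (cf. Berk (1966)). Symmetry alone proves it.

**Lemma 2.2.** *For Borel $f\ge0$ and $a>0$,*

$$P\Big\{\sup_{n\ge m}\int f\,dH_n>a\Big\}\le a^{-1}\int f\,dH_F .$$

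*Proof.* Write $S_n=\int f\,dH_n$ and fix $N$. For $m\le n\le N$, the events $B_n=\{S_n>a,\ S_l\le a\text{ for }n<l\le N\}$ are disjoint. Since $B_n$ is invariant under permutations of $X_1,\ldots,X_n$, all terms of the average $S_n$ have the same integral over it. Thus

$$aP(B_n)\le E\{S_n\mathbf 1_{B_n}\}=E\{f(h(X_1,\ldots,X_m))\mathbf 1_{B_n}\}.$$

Sum over $n$ and let $N\to\infty$. $\square$

**Theorem 2.2.** *Let $1\le q<\infty$, and let $g$ be Borel with $\int|g|^q\,dH_F<\infty$. Then almost surely*

$$\Delta_n(g):=\|g\circ H_n^{-1}-g\circ H_F^{-1}\|_q\to0.$$

*Proof.* For $s=\mathbf 1_{(-\infty,y]}$, (1.1) gives $\Delta_n(s)^q=|H_n(y)-H_F(y)|$. So $\Delta_n(s)\to0$ a.s. for every linear combination $s$ of such indicators. These combinations are dense in $L_q(dH_F)$. Given $0<\varepsilon<1$, choose one with $\int|g-s|^q\,dH_F\le\varepsilon^{q+1}$. By (1.1),

$$\Delta_n(g)\le\Delta_n(s)+\Big(\int|g-s|^q\,dH_n\Big)^{1/q}+\varepsilon .$$

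Lemma 2.2 with $a=\varepsilon^q$ yields $P\{\limsup_n\Delta_n(g)>2\varepsilon\}\le\varepsilon$. Let $\varepsilon\downarrow0$. $\square$

*Remark 2.1.* The case $g(x)=x$, $q=1$ implies Hoeffding's strong law. Conversely, if that law is taken as known, as in HJS, it gives $H_n(y)\to H_F(y)$ and the limit of the last integral directly. The proof just given is then the only part of this section needed below.

## 3. Strong Convergence of Generalized L-Statistics

For $0<t<1$ let

$$m_G(t)=T_t(G)=\int_0^1G^{-1}(s)J_t(s)\,ds+\sum_{j=1}^{r_t}a_{tj}G^{-1}(p_{tj})\tag{3.1}$$

be an ordinary L-functional. Given a Borel function $g:\mathbb R\to\mathbb R$, the generalized L-functionals are

$$T_n(G)=\int_0^1g(T_t(G))J_n(t)\,dt+\sum_{j=1}^ra_j\,g(T_{p_j}(G)),\qquad n=1,2,\ldots,\tag{3.2}$$

and $T(G)$ denotes (3.2) with a function $J$ in place of $J_n$. All the points $p_j$ and $p_{tj}$ lie in $(0,1)$. Put

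$$A_0=\bigcup_n\{J_n\ne0\},\qquad A_t=\{J_t\ne0\},\qquad A^*=A_0\cup\{p_1,\ldots,p_r\}.$$

As the definition requires, $m_G$ is understood to be measurable on $A_0$. An integrand is zero wherever its weight is zero.

For $1\le q\le\infty$, say that functions $f_n$ on $(0,1)$ have *small $q$-tails* if

$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\|(|f_n|-M)_+\|_q=0.\tag{3.3}$$

Fix two pairs $(p,q)$ and $(\tilde p,\tilde q)$ of conjugate exponents in $[1,\infty]$. We impose the following conditions on the functionals and on a df $G$.

**Assumptions (3.4).**

- (a) *$\|J_t\|_{\tilde p}<\infty$ for each $t\in A^*$.*
- (b) *$\{J_n\}$ is bounded in $L_p$, and is uniformly integrable if $p=1$.*
- (c) *For almost every $t\in A_0$, and for $t=p_1,\ldots,p_r$, each $p_{tj}$ is a continuity point of $G^{-1}$.*

The conditions on the approximating df's are as follows.

**Assumptions (3.5).** *$G_n\Rightarrow G$, and*

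- (a) *$\{G_n^{-1}\mathbf 1_{A_t}\}$ has small $\tilde q$-tails for each $t\in A^*$;*
- (b) *$\{(g\circ m_{G_n})\mathbf 1_{A_0}\}$ has small $q$-tails.*

Assumptions (3.4) are Assumptions (3.8) of HJS. Where we ask for small $q$-tails, their Assumptions (3.9) ask that $\{|f_n|^q\}$ be uniformly integrable if $q<\infty$, and that $\sup_n\|f_n\|_\infty<\infty$ if $q=\infty$. Either condition implies (3.3), since $(|f|-M)_+\le|f|\mathbf 1\{|f|>M\}$. The next result therefore contains their Theorem 3.1.

**Theorem 3.1.** *Let $g$ be continuous and let Assumptions (3.4) and (3.5) hold.*

(i) *Then $T_n(G_n)-T_n(G)\to0$.*

(ii) *If in addition*

$$J\in L_p\quad\text{and}\quad\int_0^\tau J_n\,dt\to\int_0^\tau J\,dt\quad\text{for }0<\tau<1,\tag{3.6}$$

*then $T_n(G)\to T(G)$.*

The proof is in Sect. 4. It also shows that the further hypothesis $\|(g\circ m_G)\mathbf 1_{A_0}\|_q<\infty$, made by HJS in part (ii), holds automatically. One observation suffices for the application to $H_n$.

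**Lemma 3.1.** *Let $1\le q\le\infty$, and let $g$ be Borel with $f=g\circ H_F^{-1}\in L_q$. Almost surely, the functions $f_n=g\circ H_n^{-1}$ converge to $f$ in measure and have small $q$-tails.*

*Proof.* Theorem 2.2 with exponent $1$ gives convergence in measure. For $q<\infty$, (3.3) follows from the same theorem and

$$\|(|f_n|-M)_+\|_q\le\|f_n-f\|_q+\|(|f|-M)_+\|_q .$$

For $q=\infty$, almost surely none of the countably many values $|g(h(X_{i_1},\ldots,X_{i_m}))|$ exceeds $\|f\|_\infty$. $\square$

The next two results contain the corollaries of HJS with the same numbers.

**Corollary 3.1.** *Let $g$ be continuous and $T_t(G)=G^{-1}(t)$. Assume (3.4.b) and (3.6), and let $H_F^{-1}$ be continuous at $p_1,\ldots,p_r$. Suppose that $\|g\circ H_F^{-1}\|_q<\infty$, or that $A_0$ lies in a compact subinterval of $(0,1)$. Then $T_n(H_n)\to T(H_F)$ almost surely.*

*Proof.* Here $J_t=0$, so (3.4.a) and (3.5.a) are trivial. Condition (3.4.c) holds because $H_F^{-1}$ has only countably many discontinuities, and $H_n\Rightarrow H_F$ a.s. by Corollary 2.1. Condition (3.5.b) follows from Lemma 3.1 in the first case, and from the uniform boundedness noted after (1.2) in the second. Apply Theorem 3.1. $\square$

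**Corollary 3.2.** *Let $g$ be continuous, and assume (3.4) for $G=H_F$, together with (3.6). Suppose that $\|H_F^{-1}\|_{\tilde q}<\infty$, or that each $A_t$, $t\in A^*$, lies in a compact subinterval of $(0,1)$. If*

$$\limsup_{n\to\infty}\ \sup_{t\in A_0}|T_t(H_n)|<\infty\quad\text{a.s.},\tag{3.7}$$

*then $T_n(H_n)\to T(H_F)$ almost surely.*

*Proof.* Again $H_n\Rightarrow H_F$ a.s. Condition (3.5.a) follows in the first case from Lemma 3.1, applied to the identity function with exponent $\tilde q$. In the second case it follows from uniform boundedness on compact subintervals. In both cases the exceptional null set does not depend on $t$.

By (3.7) and the continuity of $g$, the functions $g\circ m_{H_n}$ are a.s. uniformly bounded on $A_0$ for large $n$. This gives (3.5.b), and Theorem 3.1 applies. $\square$

## 4. Proof of the Main Theorem and Extensions

The analytic work is all in the following lemma.

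**Lemma 4.1.** *Let $\{J_n\}$ satisfy (3.4.b). Suppose that $f_n\to f$ in measure on $(0,1)$ and that $\{f_n\}$ has small $q$-tails. Then $f\in L_q$ and $\int(f_n-f)J_n\to0$. Under (3.6), also $\int fJ_n\to\int fJ$.*

*Proof.* Let $w$ range over the $J_n$, and over $J$ too if (3.6) is assumed. Put

$$C=1+\sup_w\|w\|_p,\qquad \omega(L)=\sup_w\|(|w|-L)_+\|_1 .$$

Then $\omega(L)\to0$ as $L\to\infty$. This is the hypothesis if $p=1$, is obvious if $p=\infty$, and otherwise follows from $\omega(L)\le C^pL^{1-p}$.

Write $u^M=\max(-M,\min(u,M))$. If $|s|\le M$, then

$$|u-s|\,|w|\le(|u|-M)_+|w|+2M(|w|-L)_++L\,|u^M-s|,\tag{4.1}$$

because $|u-s|\le(|u|-M)_++|u^M-s|$ and $|w|\le(|w|-L)_++L$. Integration and Hölder's inequality give

$$\int|u-s|\,|w|\le C\,\|(|u|-M)_+\|_q+2M\omega(L)+L\,\|u^M-s\|_1.\tag{4.2}$$

Given $\varepsilon>0$, we make the three terms small in turn.

1. Choose $M$ so that the first term is at most $\varepsilon$ for $u=f_n$ and all large $n$. The bound passes to $u=f$ along an a.e. convergent subsequence, by Fatou's lemma if $q<\infty$ and directly if $q=\infty$. In particular $f\in L_q$.
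2. Choose $L$ so that the second term is at most $\varepsilon$.
3. Choose a linear combination $s$ of indicators $\mathbf 1_{(0,\tau]}$, $0<\tau<1$, with $L\|f^M-s\|_1<\varepsilon$. Replacing $s$ by $s^M$, which has the same form, we may assume $|s|\le M$. By bounded convergence, $L\|f_n^M-s\|_1<\varepsilon$ for large $n$.

Thus $\int|u-s||w|\le3\varepsilon$ for every $w$, both for $u=f$ and for $u=f_n$ with $n$ large. Consequently, for large $n$,

$$\Big|\int(f_n-f)J_n\Big|\le6\varepsilon .$$

Under (3.6) we likewise have

$$\Big|\int f\,(J_n-J)\Big|\le6\varepsilon+\Big|\int s\,(J_n-J)\Big|,$$

and the last term tends to zero by the form of $s$. $\square$

*Proof of Theorem 3.1.* Fix $t\in A^*$. By (1.2), (3.4.a) and (3.5.a), the lemma applies to $f_n=G_n^{-1}\mathbf 1_{A_t}$, with the constant sequence of weights $J_t$ and exponents $(\tilde p,\tilde q)$. Hence $T_t(G)$ is finite, and the integral term of $T_t(G_n)$ converges to that of $T_t(G)$. The finite sum in (3.1) is handled by (1.2) and (3.4.c). Since $g$ is continuous,

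$$g(T_t(G_n))\to g(T_t(G))\quad\text{for almost every }t\in A_0\text{ and for }t=p_1,\ldots,p_r.$$

This settles the finite sum in (3.2). By (3.5.b), the lemma now applies to $f_n=(g\circ m_{G_n})\mathbf 1_{A_0}$ and $f=(g\circ m_G)\mathbf 1_{A_0}$. Its first limit is (i).

Its second limit is (ii), provided that $J=0$ a.e. outside $A_0$. To check this, apply the lemma to $f_n=f=\mathbf 1_{A_0^c}\operatorname{sgn}J$. It gives $0=\int fJ_n\to\int_{A_0^c}|J|$. $\square$

Lemma 3.1 did not require $g$ to be continuous, so Borel transformations need no further approximation argument. Below, $H_F^{-1}(b+)$ denotes the limit from the right.

**Corollary 4.1.** *Let $g$ be Borel and $T_t(G)=G^{-1}(t)$, and assume (3.4.b) and (3.6). For each $j\le r$, let $H_F^{-1}$ be continuous at $p_j$ and $g$ continuous at $H_F^{-1}(p_j)$. Suppose that either*

- (a) *$\|g\circ H_F^{-1}\|_q<\infty$, or*
- (b) *$A_0\subset[a,b]\subset(0,1)$ and $g$ is bounded on $[H_F^{-1}(a)-\varepsilon,\ H_F^{-1}(b+)+\varepsilon]$ for some $\varepsilon>0$.*

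*Then $T_n(H_n)\to T(H_F)$ almost surely.*

*Proof.* The finite sums converge by Corollary 2.1 and (1.2). In case (a), the integrals converge by Lemmas 3.1 and 4.1.

In case (b), call the stated interval $[y_0,y_1]$. By (1.1), $H_F(y_0)<a$ and $H_F(y_1)>b$. Almost surely the same inequalities hold for $H_n$ when $n$ is large, and then both $H_n^{-1}$ and $H_F^{-1}$ map $[a,b]$ into $[y_0,y_1]$. All the weights vanish a.e. outside $[a,b]$. We may therefore replace $g$ in the integrals by the bounded function $g\mathbf 1_{[y_0,y_1]}$ and argue as in case (a). $\square$

*Remark 4.1.* (i) Corollary 4.1 of HJS is printed with $H_F^{-1}(b)$ in place of $H_F^{-1}(b+)$. The two versions agree when $H_F^{-1}$ is continuous at $b$, but in general the change is necessary.

To see this, take $m=1$, $h(x)=x$, $F$ uniform on $[0,1]\cup[2,3]$, $r=0$ and $J_n=J=\mathbf 1_{[1/4,1/2]}$. Let $g(x)=(x-2)^{-2}$ for $x>2$ and $g(x)=0$ otherwise. Since $F^{-1}(1/2)=1$, the printed condition holds, and $T(F)=0$.

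With probability tending to $1/2$, the number of observations in $[0,1]$ lies between $n/4$ and $n/2-1$. The smallest observation above $2$ then receives weight $1/n$. With probability tending to $1$, that observation is below $2+n^{-2/3}$. Hence $\liminf_nP\{T_n(H_n)\ge n^{1/3}\}\ge1/2$, and convergence fails even in probability. The results for continuous $g$ are unaffected.

(ii) Theorem 2.1 extends to several independent i.i.d. samples of sizes $n_j$, with a kernel of degree $m_j\le n_j$ in the $j$th sample. Permute each sample separately and form $k=\min_j[n_j/m_j]$ disjoint blocks. The rest of the proof is unchanged. It gives (2.2) with this $k$, and hence Theorem 2.1* of HJS.
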